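# Extreme Measures of Concordance Are Dense in Every Degree Above One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convex set $\mathcal K_n$ of bivariate measures of concordance whose restrictions to copula-mixture segments are polynomials of degree at most $n$. By a theorem of Edwards and Taylor, every element of $\mathcal K_1$ is a unique mixture over a two-parameter family of extreme points. We prove that, for every $n\ge2$, the extreme points of $\mathcal K_n$ form a dense $G_\delta$ set in the uniform norm. Consequently, the mixtures over any subfamily of $\mathcal K_n$ that is continuously parametrized by a $\sigma$-compact space form a meager set. The degree-one mixture representation therefore has no finite-parameter analogue of this kind in any higher degree. The proof splits the derivative of a given measure into indecomposable polynomials and links their weights through thin regions of the unit square. We also show that, for $n\ge2$, Kendall's tau is an extreme point of $\mathcal K_n$ if and only if $n\le5$.

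*MSC classification:* 62H20; 62H05; 46A55.

*Keywords:* copula; degree; extreme point; Kendall's tau; measure of concordance.

## 1 Introduction

The axioms of Scarsini (1984) for bivariate measures of concordance are preserved under averaging. One way to describe a class of such measures is therefore to list the basic ones from which all others arise as mixtures. The standard classes are defined by the *degree* of a measure along mixtures of copulas. Spearman's rho, Blomqvist's beta and Gini's gamma have degree one, and Kendall's tau has degree two. We write $\mathcal K_n$ for the set of measures of degree at most $n$.

For $n=1$ the list is known. The characterization of Edwards and Taylor (2009) amounts to saying that every $\kappa\in\mathcal K_1$ can be written as

$$
\kappa=\int\beta_z\,\mathrm d\mathbb P(z),\qquad 
\beta_z(C)=\frac{\sum_{\gamma\in\mathcal D_4}(C-\Pi)(\gamma z)}{\sum_{\gamma\in\mathcal D_4}(M-\Pi)(\gamma z)},\tag{1}
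$$

for a unique probability measure $\mathbb P$ on $\{(u,v):0<u\le v\le1/2\}$. Here $\mathcal D_4$ is the symmetry group of the square, and $\Pi$ and $M$ are the independence and comonotone copulas. The extreme points of $\mathcal K_1$ are thus the Blomqvist-type coefficients $\beta_z$. Koike and Hofert (2023) use mixtures of this form to bound the set of attainable matrices of Gini's gamma.

Taylor (2016) asks for a characterization in every degree. Families of higher degree are constructed by Edwards (2004), Borroni (2019) and Manstavičius (2022, 2025). Koike and Tsunekawa (2026) identify $\mathcal K_2$ with a class of copula-indexed fields of measures. They leave open both the geometry of this class and the case of degree above two. To our knowledge, it has not been determined for any $n\ge2$ whether $\mathcal K_n$ has a family of building blocks comparable to (1).

We show that it does not, because almost every element of $\mathcal K_n$, in the sense of Baire category, is itself a building block. More precisely, with respect to the uniform norm,

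$$
\operatorname{ext}\mathcal K_n\ \text{ is a dense }G_\delta\text{ subset of }\mathcal K_n\qquad\text{for every }n\ge2.\tag{2}
$$

A subfamily of $\mathcal K_n$ whose mixtures exhaust $\mathcal K_n$ must contain all these extreme points. It follows that such a family cannot be continuously parametrized by a $\sigma$-compact space, such as an open or closed subset of $\mathbb R^d$.

Dense sets of extreme points are known elsewhere in convexity, notably in the simplex of Poulsen (1961). The closest analogue of (2) is due to Johansen (1974) and Bronshtein (1978). Convex functions of one variable are generated by hinge functions, whereas extremal convex functions of two or more variables are dense. As in Johansen's argument, we propagate a proportionality constant along a connected structure. Our structure is built from the measure fields of Koike and Tsunekawa (2026), which we extend to arbitrary degree.

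We complement (2) with an exact result for Kendall's tau, denoted by $\tau$. If $\tau$ is a proper convex combination of two measures of finite degree, then both are odd polynomials in $\tau$. Hence $\tau$ is extreme in $\mathcal K_2,\dots,\mathcal K_5$ and in no $\mathcal K_n$ with $n\ge6$.

Section 2 fixes the notation. Section 3 introduces derivative fields and presents the density theorem with its consequence for mixtures. Section 4 treats Kendall's tau, and Section 5 concludes. The proofs are given in the Appendices.

## 2 Preliminaries

Let $\mathcal C$ be the set of bivariate copulas, which is convex and compact in the uniform norm; see Durante and Sempi (2016) for background. We write $\mu_C$ for the probability measure of $C\in\mathcal C$, $W$ for the countermonotone copula and $\preceq$ for the pointwise order. Any two copulas satisfy $|C-D|\le w$, where $w=M-W$.

The group $\mathcal D_4$ is generated by $\pi(u,v)=(v,u)$ and $\sigma_1(u,v)=(1-u,v)$. With $\sigma_2(u,v)=(u,1-v)$, let $\mathcal R=\{\mathrm{id},\sigma_1,\sigma_2,\sigma_1\sigma_2\}$. For $\gamma\in\mathcal D_4$, let $C^\gamma$ be the copula whose measure is the image of $\mu_C$ under $\gamma$. Let $\chi:\mathcal D_4\to\{-1,1\}$ be the homomorphism with $\chi(\pi)=1$ and $\chi(\sigma_1)=-1$. Then

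$$
(C^\gamma-\Pi)(\gamma z)=\chi(\gamma)\,(C-\Pi)(z).\tag{3}
$$

**Definition 2.1** (Measure of concordance). A functional $\kappa:\mathcal C\to\mathbb R$ is a *measure of concordance* if it satisfies the following conditions.

- (A1) $\kappa$ is continuous.
- (A2) $\kappa$ is monotone: $C\preceq D$ implies $\kappa(C)\le\kappa(D)$.
- (A3) $\kappa(C^\gamma)=\chi(\gamma)\kappa(C)$ for all $C\in\mathcal C$ and $\gamma\in\mathcal D_4$.
- (A4) $\kappa(M)=1$.

**Definition 2.2** (Degree). A functional $\kappa$ has *degree at most $n$* if $t\mapsto\kappa((1-t)C+tD)$ is a polynomial of degree at most $n$ on $[0,1]$ for all $C,D\in\mathcal C$.

Let $\mathcal P_n$ be the convex cone of functionals of degree at most $n$ satisfying (A1)–(A3), so that $\mathcal K_n=\{\kappa\in\mathcal P_n:\kappa(M)=1\}$. We use the norm $\|\kappa\|=\sup_{C\in\mathcal C}|\kappa(C)|$, which equals $\kappa(M)$ on $\mathcal P_n$. The set $\mathcal K_n$ is closed under uniform limits and is thus a complete metric space. An element of $\mathcal K_n$ is *extreme* if it is not the midpoint of two distinct elements of $\mathcal K_n$.

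We use the following result of Koike and Tsunekawa (2026, Theorem B.1 of the first version), which builds on Edwards and Taylor (2009).

**Theorem 2.3** (Affine functionals). If $\Phi:\mathcal C\to\mathbb R$ is continuous, affine and monotone, then there is a unique non-negative Borel measure $\nu$ on $(0,1)^2$ such that $\int w\,\mathrm d\nu<\infty$ and $\Phi(D)-\Phi(\Pi)=\int(D-\Pi)\,\mathrm d\nu$ for all $D\in\mathcal C$.

## 3 Density of extreme measures

### 3.1 Derivative fields

For a finite set $Z\subset(0,1)^2$, we use the coordinates $t_z=(C-\Pi)(z)$, $z\in Z$. They range over a compact convex set $B_Z\subset\mathbb R^Z$. This set has interior points, because $\Pi+sF$ is a copula for every $F\in C_c^\infty((0,1)^2)$ and all small $s$. We write $\partial_z=\partial/\partial t_z$, and say that $\kappa$ is *carried by $Z$* if $\kappa(C)$ depends only on these coordinates.

**Proposition 3.1** (Derivative field). Let $\kappa$ be continuous, monotone and of degree at most $n$.

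(i) For each $C\in\mathcal C$ there is a unique non-negative Borel measure $\nu^\kappa_C$ on $(0,1)^2$ such that $\int w\,\mathrm d\nu_C^\kappa<\infty$ and

$$
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0+}\kappa((1-t)C+tD)=\int(D-C)\,\mathrm d\nu_C^\kappa,\qquad D\in\mathcal C.
$$

The map $\kappa\mapsto\nu^\kappa_C$ is additive and positively homogeneous, and

$$
\kappa(D)-\kappa(C)=\int_0^1\!\!\int(D-C)\,\mathrm d\nu^\kappa_{(1-t)C+tD}\,\mathrm dt.\tag{4}
$$

(ii) The functional $\kappa$ is carried by a finite set $Z$ if and only if every $\nu_C^\kappa$ is concentrated on $Z$. In this case $\kappa$ is a polynomial of degree at most $n$ in $(t_z)_{z\in Z}$, and $\nu_C^\kappa(\{z\})=\partial_z\kappa(C)$.

(iii) If $\kappa=\alpha+\alpha'$ with $\alpha,\alpha'\in\mathcal P_n$ and $\kappa$ is carried by $Z$, then so are $\alpha$ and $\alpha'$.

For $\kappa\in\mathcal K_2$, the field $\nu^\kappa$ is twice the admissible field of Koike and Tsunekawa (2026). Note also that a polynomial in $(t_z)_{z\in Z}$ whose partial derivatives are non-negative on $B_Z$ defines a monotone functional.

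### 3.2 The density theorem

Our main result is the following.

**Theorem 3.2** (Density of extreme points). Let $n\ge2$.

(i) Every element of $\mathcal K_n$ is a uniform limit of extreme points of $\mathcal K_n$, each of which is carried by a finite set.

(ii) The extreme points form a dense $G_\delta$ subset of $\mathcal K_n$.

The proof of (i) runs as follows. After a checkerboard approximation, the partial derivatives of $\kappa$ are non-negative polynomials of degree at most $n-1$. We split them into indecomposable pieces $f_a$, and construct a functional $\kappa_\varepsilon$ near $\kappa$ in which each piece is the partial derivative at a point of its own. The derivative of any summand of $\kappa_\varepsilon$ at that point must be a constant multiple $g_af_a$.

Since $n\ge2$, the pieces are non-constant. By the symmetry of second derivatives, the weights $g_a$ then also appear in the derivatives at the grid points. We arrange for those derivatives to nearly vanish at suitable pairs of copulas. This forces the weights to be nearly equal for some extreme summand of $\kappa_\varepsilon$, which is therefore nearly proportional to $\kappa$.

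Let $(\kappa_\theta)_{\theta\in\Theta}$ be a family in $\mathcal K_n$, indexed by a measurable space, such that $\theta\mapsto\kappa_\theta(C)$ is measurable for every $C$. A *mixture* of the family is a functional $\int\kappa_\theta\,\mathrm d\mathbb P(\theta)$, where $\mathbb P$ is a probability measure.

**Corollary 3.3** (Mixture representations). Let $n\ge2$, and let $(\kappa_\theta)$ be such a family.

(i) If every element of $\mathcal K_n$ is a mixture of the family, then the family contains a dense $G_\delta$ subset of $\mathcal K_n$.

(ii) Suppose that $\Theta$ is a $\sigma$-compact topological space with its Borel sets, and that $\theta\mapsto\kappa_\theta(C)$ is continuous for every $C$. Then the mixtures of the family form a meager subset of $\mathcal K_n$.

By (1), assertion (ii) is false for $n=1$. For $n\ge2$ it also covers infinite-dimensional compact parameter spaces, such as $\mathcal C$ itself.

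**Remark 3.4** (Role of the degree bound). The polynomials $\varphi_\pm(t)=t\pm(t-t^3)/2$ are odd and increasing on $[-1,1]$, and they fix $1$. Every measure of concordance therefore has the non-trivial decomposition

$$
\kappa=\tfrac12\,\varphi_+\circ\kappa+\tfrac12\,\varphi_-\circ\kappa.\tag{5}
$$

Thus no element of $\mathcal K_n$ is extreme in $\mathcal K_{3n}$, and the set of all measures of concordance has no extreme point.

## 4 Decompositions of Kendall's tau

Kendall's tau is $\tau(C)=4\int C\,\mathrm d\mu_C-1$. Since $\int C\,\mathrm d\mu_D$ is symmetric in $C$ and $D$, its derivative field is $\nu_C^\tau=8\mu_C$. By (5), $\tau$ splits in degree six. The next result shows that it does not split earlier.

**Theorem 4.1** (Summands of Kendall's tau). Let $n\ge2$ and $\alpha\in\mathcal K_n$. If $\tau-\vartheta\alpha$ is monotone for some $\vartheta>0$, then $\alpha=\varphi\circ\tau$ for an odd polynomial $\varphi$ of degree at most $n/2$. Consequently, $\tau$ is an extreme point of $\mathcal K_n$ if and only if $n\le5$.

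## 5 Conclusion

The convex geometry of measures of concordance changes between degrees one and two. The set $\mathcal K_1$ is generated by a two-parameter family, whereas a typical element of $\mathcal K_n$, $n\ge2$, cannot be decomposed within $\mathcal K_n$ at all. This rules out an extension of (1) by a continuously parametrized, $\sigma$-compact family of building blocks in $\mathcal K_n$. It does not restrict descriptions of other kinds, such as those by measure fields.

Our proof selects the approximating extreme points by an averaging argument and does not give them in closed form. It would be interesting to know how many copula values they need for a given accuracy, and whether Theorem 3.2 holds under the multivariate axioms of Taylor (2016).

# Appendices

## A Proof of Proposition 3.1

We first extend Lemma A.1 of Koike and Tsunekawa (2026), using the same argument.

**Lemma A.1.** Let $g$ be a function on a convex subset of $\mathbb R^d$ with non-empty interior. If $g$ is a polynomial of degree at most $n$ on every segment, then it is a polynomial of total degree at most $n$.

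*Proof.* Lagrange interpolation in each coordinate shows that $g$ agrees with a polynomial $\tilde g$ on an open box. Restricting to lines through the center of the box shows that all homogeneous parts of $\tilde g$ about the center of degree above $n$ vanish. On any segment starting at the center, $g$ and $\tilde g$ are polynomials that agree on an interval. Hence $g=\tilde g$. ∎

*Proof of Proposition 3.1.* (i) Denote the derivative by $\Phi_C(D)$. There are constants $c_0,\dots,c_n$, depending only on $n$, such that

$$
\Phi_C(D)=\sum_{k=0}^nc_k\,\kappa\big((1-k/n)C+(k/n)D\big).\tag{6}
$$

Thus $\Phi_C$ is continuous. It is affine by Lemma A.1 applied to mixtures of three copulas, and it is monotone as a limit of monotone difference quotients. Since $\Phi_C(C)=0$, Theorem 2.3 gives existence and uniqueness of $\nu_C^\kappa$. Uniqueness gives additivity and homogeneity. Integration along the segment gives (4).

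(ii) If $\kappa$ is carried by $Z$, it is a polynomial on $B_Z$ by Lemma A.1. Comparing $D=\Pi+sF$ with $D=\Pi$ yields $\int F\,\mathrm d\nu_C^\kappa=\sum_zF(z)\,\partial_z\kappa(C)$ for all $F\in C_c^\infty((0,1)^2)$. The converse follows from (4).

(iii) This follows from (ii), since $\nu_C^\alpha+\nu_C^{\alpha'}=\nu_C^\kappa$. ∎

## B Proof of Theorem 3.2 (i)

Throughout this appendix, $n\ge2$.

### B.1 Elementary polynomials

For integers $p,q\ge3$, let
$$G=\{(k/p,l/q):0<k<p,\ 0<l<q\}.$$
The lines of this grid divide the unit square into $pq$ closed *cells*. Write $x=(t_j)_{j\in G}\in B_G$, and let $\Xi_x$ be the checkerboard copula with coordinates $x$. The mass $\lambda_c(x)$ of a cell $c$ is an affine function of $x$, and $B_G$ is defined by the inequalities $\lambda_c\ge0$.

For each cell $c$ there is a point $x^c\in B_G$ at which $\lambda_c$ is the only vanishing mass. Indeed, take the masses $(1-a_kb_l)/(pq)$, where $a_k=1$ in the column of $c$ and $a_k=-1/(p-1)$ elsewhere, and $b_l$ is defined likewise for rows.

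The polynomials of degree at most $n-1$ that are non-negative on $B_G$ form a closed, pointed, finite-dimensional cone. We call a generator of an extreme ray of this cone *elementary*. We use three facts.

- Every element of the cone is a finite sum of elementary polynomials.
- Elementary polynomials are non-constant, because $1=\lambda_c+(1-\lambda_c)$ and $n\ge2$.
- Each $\lambda_c^{n-1}$ is elementary. Indeed, near $x^c$ the set $B_G$ is the half-space $\lambda_c\ge0$, so a polynomial between $0$ and $\lambda_c^{n-1}$ is divisible by $\lambda_c^{n-1}$.

An elementary polynomial may become decomposable when more variables are allowed. The following condition prevents this. Let $Z\supset G$ be a finite subset of $(0,1)^2$ such that $Z\setminus G$ avoids the grid lines. Call a cell $c$ *free* for $Z$ if every function on $Z$ that vanishes outside the interior of $c$ extends to some $F\in C_c^\infty((0,1)^2)$ whose mixed derivative $F_{uv}$ vanishes on $c$.

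**Lemma B.1** (Rigidity). Suppose that every cell is free for $Z$. Let $f$ be elementary, and let $h$ be a polynomial of degree at most $n-1$ in $(t_z)_{z\in Z}$ with $0\le h\le f$ on $B_Z$. Then $h$ is a constant multiple of $f$.

*Proof.* For $z\in Z\setminus G$, let $c(z)$ be its cell. Choose a smooth function $F_z$, supported in the interior of $c(z)$, that equals $1$ at $z$ and $0$ on $Z\setminus\{z\}$. For $\theta\in\mathbb R^{Z\setminus G}$, let $h(x,\theta)$ be the value of $h$ at the coordinates of

$$
\Xi_x+\sum_{z\in Z\setminus G}\lambda_{c(z)}(x)\,\theta_zF_z.
$$

For small $\theta$ and every $x\in B_G$, this function is a copula whose density is at least $pq\lambda_c(x)/2$ on each cell $c$. It is affine in $x$. Since $f$ is elementary, we obtain $h(x,\theta)=g(\theta)f(x)$ for small $\theta$. Fixing $x$ with $f(x)>0$ shows that $g$ is a polynomial, so the identity holds for all $x$ and $\theta$.

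Fix a cell $c$. Let $\theta$ be arbitrary at the points in $c$ and small at the other points. By freeness, there is $F$ with $F_{uv}=0$ on $c$ that equals $\theta_z$ at the points of $Z$ in the interior of $c$ and vanishes on the rest of $Z$. For $x\in B_G$ close to $x^c$, the function

$$
\Xi_x+\lambda_c(x)F+\sum_{z:\,c(z)\ne c}\lambda_{c(z)}(x)\,\theta_zF_z
$$

is a copula, because $\lambda_c(x)$ is small and the other masses are bounded away from zero. The value of $h$ at this copula is $h(x,\theta)$. Choosing such an $x$ with $f(x)>0$ gives $0\le g(\theta)\le1$.

A bounded polynomial is constant. Hence $g$ does not depend on the variables belonging to $c$, first for small values of the other variables and then identically. Since $c$ was arbitrary, $g$ is constant. The coordinates parametrized by $(x,\theta)$ cover an open subset of $\mathbb R^Z$, so $h=gf$. ∎

To verify freeness, we associate a bipartite graph $\Gamma(Y)$ with every finite planar set $Y$. Its vertices are the vertical and horizontal lines meeting $Y$, and each point of $Y$ is an edge joining its two lines. If $\Gamma(Y)$ is a forest, then every function on $Y$ has the form $\zeta_1(u)+\zeta_2(v)$, as is seen by solving along each tree from a root.

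**Lemma B.2** (Interpolation). Let $U$ be an open rectangle, $K\subset U$ compact and $Z$ finite. Suppose that $\zeta:Z\to\mathbb R$ vanishes outside $U$ and has the form $\zeta_1(u)+\zeta_2(v)$ on $Z\cap K$. Then $\zeta$ extends to some $F\in C_c^\infty(U)$ with $F_{uv}=0$ on $K$.

*Proof.* Take $\zeta_1,\zeta_2$ smooth and multiply their sum by a cutoff in $C_c^\infty(U)$ that equals one near $K$. Correct the values on $(Z\cap U)\setminus K$ by bumps supported in $U\setminus K$. ∎

### B.2 Splitting the derivative

Fix $\kappa\in\mathcal K_n$ and $\eta>0$. For an odd integer $m\ge5$, put $m'=m+2$ and
$$H=\{(k/m,l/m'):0<k<m,\ 0<l<m'\}.$$
Let $P(C)$ be one half of the value of $\kappa$ at the checkerboard approximation of $C$ on $H$. This approximation is given by bilinear interpolation. It is affine, preserves $\preceq$, commutes with $\mathcal R$ and lies within $2/m$ of $C$. Hence $P$ is monotone, has degree at most $n$, is carried by $H$ and satisfies (A3) for $\gamma\in\mathcal R$. By uniform continuity of $\kappa$, we can fix $m$ so large that

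$$
|P(C)+P(C^\pi)-\kappa(C)|\le\eta,\qquad C\in\mathcal C.\tag{7}
$$

From now on, $p=m^2$ and $q=(m')^2$. These integers are odd and coprime, and $H\subset G$. Let $O=(0,1/2)^2$. Each $\mathcal R$-orbit in $G$ has four points, exactly one of which lies in $O$.

We regard $P$ as a polynomial in $x\in\mathbb R^G$. By (3), $\gamma\in\mathcal R$ acts on these coordinates by $(x^\gamma)_j=\chi(\gamma)x_{\gamma j}$. Hence $\partial_{\gamma i}P(x)=\partial_iP(x^\gamma)$.

**Lemma B.3** (Splitting). There exist a finite set $A$, sites $i(a)\in H\cap O$ and elementary polynomials $f_a$ for $a\in A$, together with sets $A_j\subset A$, points $\xi_j\in B_G$ and numbers $\phi_j>0$ for $j\in G$, that have the following properties.

(a) For every $i\in H\cap O$, we have $\big|\partial_iP-\sum_{a:\,i(a)=i}f_a\big|\le\eta/|G|$ on $B_G$.

(b) We have $\xi_{\gamma j}=\xi_j^\gamma$ for $\gamma\in\mathcal R$. The numbers $\psi_{aj}=\partial_jf_a(\xi_j)$ satisfy $|\psi_{aj}|=\phi_j$ whenever $a\in A_j$.

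(c) The sets $A_j$ cover $A$. In a suitable enumeration of $G$, consecutive sets share exactly one element, and all other pairs are disjoint.

*Proof.* Write each $\partial_iP$, $i\in H\cap O$, as a sum of elementary pieces. Enumerate $G$ as $j_1,j_2,\dots$, running through the rows in alternating directions. Then $j_k$ and $j_{k+1}$ are corners of a common cell $c_k$, and $e_k=\lambda_{c_k}^{n-1}$ depends on both corresponding variables.

Choose $\xi\in B_G$ such that no non-zero partial derivative of a piece or of an $e_k$ vanishes at any $\xi^\gamma$, $\gamma\in\mathcal R$. Put $\xi_j=\xi^\gamma$ for $j\in\gamma O$.

Choose $\phi_{j_1}>0$. Recursively, rescale $e_k$ so that $|\partial_{j_k}e_k(\xi_{j_k})|=\phi_{j_k}$, and set $\phi_{j_{k+1}}=|\partial_{j_{k+1}}e_k(\xi_{j_{k+1}})|$. Give the rescaled $e_k$ an index belonging to both $A_{j_k}$ and $A_{j_{k+1}}$, and an arbitrary site in $H\cap O$.

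For each piece $f$ of $\partial_iP$, choose $j$ with $\partial_jf\not\equiv0$ and put $s=\phi_j/|\partial_jf(\xi_j)|$. Add $\lfloor1/s\rfloor$ new indices to $A_j$, each with site $i$ and polynomial $sf$. The sum of these polynomials differs from $f$ by at most $sf$.

Properties (b) and (c) hold by construction. All the numbers $s$ and all the rescaled $e_k$ are proportional to $\phi_{j_1}$. Hence (a) holds if $\phi_{j_1}$ is small enough. ∎

### B.3 The configuration of points

A *skyline* is a set

$$
S=\bigcup_{k=1}^d[u_{k-1},u_k]\times[v_0,v_k],
$$

where $u_0<\dots<u_d$ and the heights $v_1,\dots,v_d>v_0$ are distinct. Its *corners* are the points appearing in

$$
\Delta_SF=F(u_0,v_0)-F(u_d,v_0)+\sum_{k=1}^d\{F(u_k,v_k)-F(u_{k-1},v_k)\}.
$$

This is the sum of the increments of $F$ over the $d$ rectangles. In particular, $\Delta_SC=\mu_C(S)$ for a copula $C$, and $\Delta_S$ annihilates functions of the form $\zeta_1(u)+\zeta_2(v)$. We call $(u_0,v_0)$ the *anchor* of $S$.

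Let $\delta=1/(10pq)$. For each $a\in A$, choose a point $z_a\in i(a)+(\delta,2\delta)^2$. For each $j\in G$, we construct a family $\mathcal S_j$ of skylines $S$ with weights $\omega_S$. It consists of

- one skyline for the index set $A_j$, with weight $\phi_j$;
- one skyline for each singleton $\{a\}$ with $a\notin A_j$ and $\psi_{aj}\ne0$, with weight $|\psi_{aj}|$.

The rectangles of each skyline alternate between *low pieces* and *teeth*, beginning and ending with a low piece. They are placed as follows.

1. There is one narrow tooth for each index $a$ of the skyline. Both its abscissas exceed that of $i(a)$ by a number in $(\delta,2\delta)$. The point $z_a$ is its upper right corner if $\psi_{aj}>0$, and its upper left corner if $\psi_{aj}<0$.
2. The base height $v_0$ and the heights of the low pieces lie in a subinterval of $(1/m',1/m'+\delta)$. These subintervals are pairwise disjoint over all skylines of all families.
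3. We have $u_0\in(1/m,1/m+\delta)$ and $u_d\in(\bar u+2\delta,\bar u+3\delta)$, where $\bar u=(m-1)/(2m)$ is the largest abscissa in $H\cap O$.

All skylines lie in $O$, and no anchor belongs to another skyline. Let $Y$ be the set of all corners.

For each $j\in G\cap O$, we also choose a *shadow* $j^*$ within $\delta$ of $j$. We take it in the interior of a cell that neither touches the boundary of the square nor contains its center. Put $(\gamma j)^*=\gamma j^*$ for $\gamma\in\mathcal R$, and let $G^*$ be the set of shadows.

We make all choices so that the chosen numbers, abscissas and ordinates together, are pairwise distinct. The only numbers used by more than one skyline are then the coordinates of the points $z_a$. Every chosen number lies in $(0,1/2)$ and is within $3\delta$ of a multiple of $1/(pq)$, without being such a multiple. Set

$$
Z_1=G\cup G^*\cup\mathcal RY,\qquad Z=Z_1\cup\pi Z_1.
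$$

Since $p$ and $q$ are coprime, $Z_1$ and $\pi Z_1$ are disjoint, and $Z\setminus G$ avoids the lines of $G$.

**Lemma B.4** (Cycles). Deleting the anchors from $\Gamma(Y)$ leaves a tree. Every cycle of $\Gamma(Y)$ contains two points at distance greater than $1/m$ on a common horizontal line.

*Proof.* The corners of a skyline form a cycle, which becomes a path when the anchor is deleted. List the skylines of the sets $A_j$ in the order of Lemma B.3 (c), followed by the remaining skylines. Each path after the first meets the union of the earlier ones in exactly one edge $z_a$ and its two end vertices. The union is therefore a tree.

A cycle must thus contain an anchor $(u_0,v_0)$. The only other point of $Y$ at height $v_0$ is $(u_d,v_0)$, so the cycle contains it as well. Finally, $u_d-u_0>1/m$ because $m\ge5$. ∎

We next contract the configuration. Let $\hat u$ be the multiple of $1/(pq)$ nearest to $u$, with ties rounded up. For $0<\varepsilon\le1$, put

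$$
T_\varepsilon(u)=(1-\varepsilon)\hat u+\varepsilon u.
$$

Both maps act on points coordinatewise. The map $T_\varepsilon$ is strictly increasing. On $Z$ it commutes with $\mathcal D_4$, fixes $G\cup\pi G$ and keeps each point of $Z\setminus G$ in the interior of its cell.

**Lemma B.5** (Freeness). Every cell is free for $T_\varepsilon Z$.

*Proof.* We use only the cells in which the points lie and the equalities between their coordinates. These are the same for $T_\varepsilon Z$ as for $Z$. Note that $1/p-2\delta>1/q$. Note also that all coordinates of points of $\mathcal D_4Y$ are at distance greater than $1/p$ from $0$, $1/2$ and $1$.

The ordinates of $\pi G\cup\pi G^*$ lie in $[1/p-\delta,\,1-1/p+\delta]$. Hence the cells in the bottom and top rows contain no point of $Z\setminus G$, and they are trivially free.

Two points of $\pi G\cup\pi G^*$ on a common vertical line are at least $1/p-2\delta$ apart. Thus the points of this set in any one cell have distinct abscissas. These are the only points of $Z\setminus G$ in the first and last columns. For a cell $c=I\times J$ in such a column, and not in the bottom or top row, interpolate the prescribed values by a product $F_1(u)F_2(v)$. Here $F_1$ is smooth and supported in the interior of $I$, and $F_2\in C_c^\infty((0,1))$ equals one near $J$. Then correct the values outside $c$ by bumps supported off $c$.

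Finally, let $c$ be a cell that does not touch the boundary. The sets $\pi G\cup\pi G^*$, $G^*$, $\mathcal RY$ and $\mathcal R\pi Y$ use disjoint collections of lines, and none of them has a cycle inside $c$:

- The points of $\pi G\cup\pi G^*$ in $c$ have distinct abscissas.
- The cycles of $\Gamma(G^*)$ are $\mathcal R$-orbits. An orbit could only fit in the central cell, which contains no shadow.
- The cell meets at most one reflected copy of $Y$ and at most one of $\pi Y$. It is too small to contain a cycle of either, by Lemma B.4.

Thus $\Gamma((Z\setminus G)\cap c)$ is a forest. The corners of $c$ lie on other lines, on which we set $\zeta_1=\zeta_2=0$. Lemma B.2 with $K=c$ completes the proof. ∎

**Lemma B.6** (Test copulas). Let $j\in G$, and let $a,b\in A_j$ be distinct. There exist $r>0$ and copulas $D_+,D_-$ such that

(a) $\Delta_S(D_\pm^\gamma)=0$ for all $\gamma\in\mathcal R$ and $S\in\mathcal S_{\gamma j}$;

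(b) $D_+-D_-$ equals $r\operatorname{sign}\psi_{aj}$ at $z_a$, equals $-r\operatorname{sign}\psi_{bj}$ at $z_b$, and vanishes on the rest of $Z$.

*Proof.* Let $\zeta:Z\to\mathbb R$ be the function described in (b) with $r=1$, and let $K$ be the union of the skylines in $\mathcal S_j$. By Lemma B.4, we can write $\zeta=\zeta_1(u)+\zeta_2(v)$ at all points of $Y$ other than anchors.

For $S\in\mathcal S_j$ we have $\Delta_S\zeta=0$. Indeed, the contributions of $z_a$ and $z_b$ cancel for the skyline of $A_j$, and neither point is a corner of another member of $\mathcal S_j$. Since $\Delta_S$ also annihilates $\zeta_1+\zeta_2$, the representation extends to the anchor of $S$. The other anchors lie outside $K$. The points of $(Z\cap O)\setminus Y$ share no line with $Y$, and we set $\zeta_1=\zeta_2=0$ on their lines. Lemma B.2 now gives $F\in C_c^\infty(O)$ with $F=\zeta$ on $Z$ and $F_{uv}=0$ on $K$.

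The positive and negative parts of $rF_{uv}$ have the same marginal densities. Both vanish on every set $\gamma S$ with $\gamma\in\mathcal R$ and $S\in\mathcal S_{\gamma j}$. It remains to complete them to copula densities by adding a common density that also vanishes on these sets.

Take $r$ so small that the missing marginal densities $d_1,d_2$ have values in $[1/2,1]$. Let $N$ be the set of numbers within $3\delta$ of a coordinate of a point of $H$, and let $J=[0,1/(2m')]$. Then $N\cap J=\emptyset$, and the lengths satisfy $|N|\le6\delta(m+m')\le|J|/2$. All skylines and their reflections lie in $[1/m',1-1/m']^2$, and each of their points has a coordinate in $N$. First add the density

$$
\{d_1(u)\mathbf 1_N(u)\mathbf 1_J(v)+d_2(v)\mathbf 1_J(u)\mathbf 1_N(v)\}/|J|.
$$

The marginal densities still missing are non-negative, vanish on $N$ and have the same positive integral. Add their product divided by this integral. Neither addition puts mass on a skyline or a reflected skyline. The resulting copulas satisfy (a) and $D_+-D_-=rF$. ∎

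### B.4 The perturbed functional

All the objects above are now fixed, including one pair of test copulas for each triple $(j,a,b)$. Only $\varepsilon$ varies. Constants in $O(\cdot)$ are independent of $\varepsilon$ and of the copula. We label coordinates by the points of $Z$, writing

$$
t_z=(C-\Pi)(T_\varepsilon z),\qquad x_j=t_j,\qquad y_j=t_{j^*}.
$$

Extend the index set to $\bar A=\{\gamma a:\gamma\in\mathcal R,\ a\in A\}$ by putting

$$
z_{\gamma a}=\gamma z_a,\qquad i(\gamma a)=\gamma i(a),\qquad f_{\gamma a}(x)=f_a(x^\gamma).
$$

With sums taken over $\bar A$, Lemma B.3 (a) then holds for every $i\in G$. For all $a\in\bar A$, let

$$
\psi_{aj}=\partial_jf_a(\xi_j),\qquad s_a=t_{z_a}-y_{i(a)}.
$$

Then $\psi_{\gamma a,\gamma j}=\chi(\gamma)\psi_{aj}$. Since copulas are Lipschitz, $s_a=O(\varepsilon)$ and $x-y=O(\varepsilon)$.

For $j\in G$, define

$$
\ell_j(C)=\sum_{\gamma\in\mathcal R}\ \sum_{S\in\mathcal S_{\gamma j}}\omega_S\,\Delta_S(C^\gamma\circ T_\varepsilon).
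$$

After contraction, each tooth has width less than $\varepsilon$ and each low piece has height less than $\varepsilon$. Hence $0\le\ell_j=O(\varepsilon)$. By (3), $\ell_j$ is affine in $(t_z)_{z\in\mathcal RY}$, with linear coefficients independent of $\varepsilon$. By the choice of weights and corners, the coefficient of $t_{z_a}$ is $\psi_{aj}$ for every $a\in\bar A$. Consequently, the polynomial

$$
\rho_j=\ell_j-\sum_{a\in\bar A}\psi_{aj}s_a+\mathbf 1_{\{n\ge3\}}\,\varepsilon^{1/2}|y-\xi_j|^2+\varepsilon^{5/4},
$$

where $|\cdot|$ is the Euclidean norm, involves neither $x$ nor any $t_{z_a}$. It is $O(\varepsilon^{1/2})$.

With $X=Z_1\setminus(G\cup\{z_a:a\in\bar A\})$, define

$$
\Psi=P(y)+\sum_{a\in\bar A}s_af_a(x)+\sum_{j\in G}(x_j-y_j)\rho_j+\frac{\eta}{|G|}\sum_{j\in G}y_j+\varepsilon^{1/4}\sum_{z\in X}t_z,
$$

and put $\kappa_\varepsilon(C)=\Psi(C)+\Psi(C^\pi)$. We call the points $\gamma z_a$, with $\gamma\in\mathcal D_4$ and $a\in A$, the *main points*.

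**Lemma B.7** (Properties of $\kappa_\varepsilon$). For small $\varepsilon$, the functional $\kappa_\varepsilon$ belongs to $\mathcal P_n$, is carried by $T_\varepsilon Z$ and satisfies $\|\kappa_\varepsilon-\kappa\|\le4\eta$. Moreover:

(a) $\partial_{z_a}\kappa_\varepsilon=f_a(x)$ for every $a\in A$.

(b) The sum of $\|\partial_z\kappa_\varepsilon\|$ over all $z\in Z$ other than the main points is at most $4\eta+O(\varepsilon^{1/4})$.

(c) Let $j,a,b,r$ be as in Lemma B.6. There are copulas $C_+,C_-$ at which $x=\xi_j+O(\varepsilon)$ and $\partial_j\kappa_\varepsilon=O(\varepsilon^{5/4})$. Passing from $C_-$ to $C_+$ changes $t_{z_a}$ by $\varepsilon r\operatorname{sign}\psi_{aj}$, changes $t_{z_b}$ by $-\varepsilon r\operatorname{sign}\psi_{bj}$, and leaves all other coordinates unchanged.

*Proof.* The polynomial $\Psi$ has degree at most $n$. Replacing $C$ by $C^\gamma$, $\gamma\in\mathcal R$, replaces $t_z$ by $\chi(\gamma)t_{\gamma z}$ and $s_a$ by $\chi(\gamma)s_{\gamma a}$. It replaces $f_a,\ell_j,\rho_j$ by $f_{\gamma a},\ell_{\gamma j},\rho_{\gamma j}$. Thus $\Psi(C^\gamma)=\chi(\gamma)\Psi(C)$. Since $\pi\sigma_1=\sigma_2\pi$, it follows that $\kappa_\varepsilon$ satisfies (A3). We also have $\|\Psi-P\|\le\eta+O(\varepsilon^{1/4})$, so (7) gives the bound on $\|\kappa_\varepsilon-\kappa\|$.

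Because $Z_1\cap\pi Z_1=\emptyset$, we have $\partial_z\kappa_\varepsilon(C)=\partial_z\Psi(C)$ and $\partial_{\pi z}\kappa_\varepsilon(C)=\partial_z\Psi(C^\pi)$ for $z\in Z_1$. There are four kinds of derivatives:

$$
\begin{aligned}
\partial_{z_a}\Psi&=f_a(x), && a\in\bar A,\\
\partial_j\Psi&=\ell_j+\sum_{a\in\bar A}s_a\{\partial_jf_a(x)-\partial_jf_a(\xi_j)\}+\mathbf 1_{\{n\ge3\}}\varepsilon^{1/2}|y-\xi_j|^2+\varepsilon^{5/4}, && j\in G,\\
\partial_{i^*}\Psi&=\Big\{\partial_iP(x)-\sum_{a:\,i(a)=i}f_a(x)+\frac\eta{|G|}\Big\}+\varepsilon^{1/4}+O(\varepsilon^{1/2}), && i\in G,\\
\partial_z\Psi&=\varepsilon^{1/4}+O(\varepsilon), && z\in X\setminus G^*.
\end{aligned}\tag{8}
$$

The sum in the second line vanishes if $n=2$. If $n\ge3$, there is a constant $L$ such that its absolute value is at most

$$
L\varepsilon\,(|y-\xi_j|+\varepsilon)\le\varepsilon^{1/2}|y-\xi_j|^2+\tfrac14L^2\varepsilon^{3/2}+L\varepsilon^2.
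$$

Hence $0\le\partial_j\Psi=O(\varepsilon^{1/2})$ for small $\varepsilon$. The expression in braces in the third line lies in $[0,2\eta/|G|]$. All derivatives are therefore non-negative for small $\varepsilon$, and so $\kappa_\varepsilon\in\mathcal P_n$. Assertions (a) and (b) also follow.

For (c), let $E=\Xi_{\xi_j}$. The functions $(1-\varepsilon)E(\hat u,\hat v)+\varepsilon D_\pm(u,v)$ are distribution functions on the square, and both margins of each equal $T_\varepsilon$. By Sklar's theorem, there are copulas $C_\pm$ with

$$
C_\pm(T_\varepsilon z)=(1-\varepsilon)E(\hat z)+\varepsilon D_\pm(z).
$$

This gives $x=\xi_j+O(\varepsilon)$, and the stated changes of coordinates follow from Lemma B.6 (b).

For $z\in Z$ and $\gamma\in\mathcal R$, the same identity holds with $C_\pm^\gamma$, $E^\gamma$ and $D_\pm^\gamma$. Rounding makes every rectangle of a skyline degenerate, so $\Delta_S$ annihilates the term involving $E^\gamma$. Lemma B.6 (a) therefore gives $\ell_j(C_\pm)=0$. The second line of (8) now yields $\partial_j\Psi(C_\pm)=O(\varepsilon^{5/4})$. ∎

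### B.5 Selection of an extreme summand

*Proof of Theorem 3.2 (i).* The elements of $\mathcal P_n$ carried by $T_\varepsilon Z$ form a closed, pointed, finite-dimensional cone. Hence

$$
\kappa_\varepsilon=\sum_k\alpha_k
$$

for finitely many generators $\alpha_k$ of extreme rays of this cone. By Proposition 3.1 (iii), these rays are also extreme in $\mathcal P_n$. Each $\alpha_k/\alpha_k(M)$ is therefore an extreme point of $\mathcal K_n$. We show that one of them is close to $\kappa$. None of the estimates below depends on the number of summands.

For every $z\in Z$, the derivatives $\partial_z\alpha_k$ are non-negative and sum to $\partial_z\kappa_\varepsilon$. Lemmas B.1, B.5 and B.7 (a) give constants $g_{ak}\ge0$ such that

$$
\partial_{z_a}\alpha_k=g_{ak}f_a(x),\qquad\sum_kg_{ak}=1,\qquad a\in A.
$$

Let $a,b\in A_j$ be distinct, and let $C_\pm$ be as in Lemma B.7 (c). The symmetry of second derivatives gives $\partial_{z_a}\partial_j\alpha_k=g_{ak}\partial_jf_a(x)$, and likewise for $b$. The vector $x$ is constant on the segment from $C_-$ to $C_+$, where it equals $\xi_j+O(\varepsilon)$. Using $|\psi_{aj}|=|\psi_{bj}|=\phi_j$, we obtain

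$$
\partial_j\alpha_k(C_+)-\partial_j\alpha_k(C_-)=\varepsilon r\phi_j(g_{ak}-g_{bk})+O(\varepsilon^2)(g_{ak}+g_{bk}).
$$

Take absolute values and sum over $k$. Since $\partial_j\alpha_k\ge0$, this gives

$$
\varepsilon r\phi_j\sum_k|g_{ak}-g_{bk}|\le\partial_j\kappa_\varepsilon(C_+)+\partial_j\kappa_\varepsilon(C_-)+O(\varepsilon^2)=O(\varepsilon^{5/4}).
$$

Fix $a_0\in A$ and put $g_k=g_{a_0k}$. By Lemma B.3 (c), every index is joined to $a_0$ by a chain of overlapping sets $A_j$. Thus

$$
\sum_k|g_{ak}-g_k|=O(\varepsilon^{1/4}),\qquad a\in A.\tag{9}
$$

Let $R_k=\alpha_k-g_k\kappa_\varepsilon$, so that $\sum_kR_k=0$. By (A3), the derivative of $R_k$ at each of the eight main points $\gamma z_a$ has norm $|g_{ak}-g_k|\,\|f_a\|$. At any other point $z$, we have $\partial_zR_k\ge-g_k\|\partial_z\kappa_\varepsilon\|$. Integration along a segment therefore shows that $R_k(D)-R_k(C)\ge-\iota_k$ whenever $C\preceq D$, where

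$$
\iota_k=8\sum_{a\in A}|g_{ak}-g_k|\,\|f_a\|+g_k\sum_{z\text{ not main}}\|\partial_z\kappa_\varepsilon\|.
$$

Apply this to $W\preceq C$ and to $C\preceq M$. Since $R_k(W)=-R_k(M)$, we get $\|R_k\|\le R_k(M)+\iota_k$. Summing over $k$ and using (9) and Lemma B.7 (b), we find that, for small $\varepsilon$,

$$
\sum_k\|R_k\|\le\sum_k\iota_k\le4\eta+O(\varepsilon^{1/4})\le5\eta.
$$

Because $\sum_kg_k=1$, some $k$ satisfies $g_k>0$ and $\|R_k\|\le5\eta g_k$. Then $\alpha=\alpha_k/g_k$ satisfies $\|\alpha-\kappa\|\le9\eta$. Since $\|\alpha\|=\alpha(M)$, we also have $\|\alpha/\alpha(M)-\alpha\|=|1-\alpha(M)|\le9\eta$. The extreme point $\alpha/\alpha(M)$ is thus within $18\eta$ of $\kappa$, and it is carried by a finite set. As $\eta>0$ was arbitrary, the proof is complete. ∎

## C Remaining proofs for Section 3.2

For $0<s<1/2$, let $M_s$ be the ordinal sum of $M,\Pi,M$ on the intervals $[0,s]$, $[s,1-s]$ and $[1-s,1]$. Then $M_s\to\Pi$ as $s\downarrow0$. The signed measure of $M_s-M_s^{\sigma_1}$ is $\mu_M-\mu_W$ with its part in $[s,1-s]^2$ removed. The removed part has distribution function $\max\{w-s,0\}$. Hence

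$$
M_s-M_s^{\sigma_1}=\min\{w,s\}.\tag{10}
$$

### C.1 Proof of Theorem 3.2 (ii)

Suppose that $\kappa=(\alpha+\alpha')/2$ in $\mathcal K_n$, so that $\nu^\alpha_E\le2\nu^\kappa_E$ for all $E\in\mathcal C$. If $\|C-D\|_\infty\le s$, then $|C-D|\le\min\{w,s\}$. By (4), (10) and (6),

$$
|\alpha(C)-\alpha(D)|\le2\sup_{E\in\mathcal C}\int(M_s-M_s^{\sigma_1})\,\mathrm d\nu_E^\kappa\le2\sum_{k=0}^n|c_k|\cdot\sup_{\|E-E'\|_\infty\le s}|\kappa(E)-\kappa(E')|.\tag{11}
$$

Let $\mathcal F_l$ be the set of midpoints of pairs $\alpha,\alpha'\in\mathcal K_n$ with $\|\alpha-\alpha'\|\ge1/l$. A uniformly convergent sequence in $\mathcal F_l$ is equicontinuous. By (11), so are the corresponding sequences of endpoints. The Arzelà–Ascoli theorem then shows that the limit belongs to $\mathcal F_l$.

The non-extreme points therefore form the $F_\sigma$ set $\bigcup_{l\ge1}\mathcal F_l$. Its complement is dense by part (i). ∎

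### C.2 Proof of Corollary 3.3

Suppose that an extreme point $\kappa$ is a mixture $\int\kappa_\theta\,\mathrm d\mathbb P(\theta)$. The conditional average of $\kappa_\theta$ over any event of positive probability belongs to $\mathcal K_n$, where continuity follows from dominated convergence. By extremality, every such average equals $\kappa$. Hence $\kappa_\theta(C)=\kappa(C)$ almost surely for each $C$. Using a countable dense set of copulas, we obtain $\kappa_\theta=\kappa$ almost surely. Thus an extreme mixture is a member of the family, and (i) follows from Theorem 3.2.

For (ii), every mixture is either non-extreme or a member of the family, and the non-extreme points form a meager set. It therefore suffices to show that $\mathcal F=\{\kappa_\theta:\theta\in\Theta_0\}$ is nowhere dense for each compact $\Theta_0\subset\Theta$. The set $\mathcal F$ is compact for pointwise convergence, and hence closed in norm.

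Suppose that $\mathcal F$ has an interior point $\kappa$ relative to $\mathcal K_n$. Then, for some fixed $t>0$, it contains $(1-t)\kappa+t\beta_{(r,r)}$ for all $r\in(0,1/2)$. By compactness, the functionals $\beta_{(r,r)}$ have a continuous pointwise cluster point $\beta$ as $r\downarrow0$. For $r\le s$, the copula $M_s$ agrees with $M$ on the orbit of $(r,r)$. Hence $\beta(M_s)=1$ for every $s$, whereas $\beta(\Pi)=0$. This contradicts $M_s\to\Pi$. ∎

## D Proof of Theorem 4.1

By Proposition 3.1 (i), we have $\nu_C^\alpha\le L\mu_C$ for all $C$, where $L=8/\vartheta$.

For $N\ge2$, let $V_N$ be the space of continuous functions that vanish on the boundary of the square and are bilinear on each cell of the $2^N\times2^N$ grid. Let $\mathcal C_N$ be the polytope of copulas in $\Pi+V_N$, and write $c_C$ for the density of $C\in\mathcal C_N$. By Lemma A.1, $\alpha$ is a polynomial on each $\mathcal C_N$.

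*Step 1: Factorization of the field.* For $C\in\mathcal C_N$, the measure $\nu_C^\alpha$ has a density $h_C$ with $0\le h_C\le Lc_C$. For $F\in V_{N'}$ with $N'\ge N$, the integral $\int Fh_C$ is the derivative of $\alpha$ in the direction $F$. It is thus a polynomial of degree at most $n-1$ in $C$. These integrals determine $h_C$, so interpolation at finitely many copulas shows that $C\mapsto h_C$ is such a polynomial with coefficients in $L^\infty$.

For almost every $z$, the inequalities $0\le h_C(z)\le Lc_C(z)$ hold on a countable dense subset of $\mathcal C_N$, and hence on all of $\mathcal C_N$. As shown in Section B.1, the equation $c_C(z)=0$ defines a facet of $\mathcal C_N$. Therefore

$$
h_C(z)=c_C(z)\,g_C(z),
$$

where $C\mapsto g_C(z)$ is a polynomial of degree at most $n-2$ with values in $[0,L]$ on $\mathcal C_N$. The element $g_C\in L^\infty$ does not depend on $N$. This is clear when $c_C>0$, and follows in general by continuity along the segment to $\Pi$.

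A polynomial of degree at most $n$ with values in $[0,L]$ on $[0,1]$ has derivative at $0$ bounded in terms of $n$ and $L$. Applying this on segments towards $E$ and $E'$ bounds the derivative of $g$ in the direction $E-E'$ throughout $\mathcal C_N$. Hence there is $L'$, independent of $N$, such that

$$
\|g_{\tilde C}-g_C\|_\infty\le L's\quad\text{if }\tilde C-C=s(E-E'),\ s>0,\ \ C,\tilde C,E,E'\in\mathcal C_N.\tag{12}
$$

*Step 2: If $c_C$ vanishes on a connected open set $U\subset(0,1)^2$, then $g_C$ is constant on $U$.* Let $F,F'\in V_{N'}$ be supported in $U$. The derivative of $\int Fc_Cg_C$ in the direction $F'$ is $\int FF'_{uv}\,g_C$, since the other term of the product rule contains the factor $Fc_C=0$. The symmetry of the second derivative of $\alpha$ gives

$$
\int g_C\,(FF'_{uv}-F'F_{uv})=0.
$$

Bilinear interpolants of a smooth function converge uniformly, together with their mixed derivatives. The identity therefore extends to $F,F'\in C_c^\infty(U)$. Take $F'$ equal to $1$, $u$ and $v$, in turn, near the support of $F$. This gives $(g_C)_{uv}=(ug_C)_{uv}=(vg_C)_{uv}=0$ in the sense of distributions on $U$. Hence both first derivatives of $g_C$ vanish on $U$.

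*Step 3: If $c_C>0$, then $g_C$ is constant on the square.* Let $z,z'\in(0,1)^2$ be Lebesgue points of $g_C$ that differ in both coordinates. For large $N'$, let $U$ be the open $2^{-N'}$-neighborhood of the segment $[z,z']$, and let $\tilde U$ be the union of the cells of level $N'$ that meet $U$. Since the segment is not parallel to an axis, the marginal densities $d_1,d_2$ of $c_C\mathbf 1_{\tilde U}$ are uniformly $O(2^{-N'})$.

Let $e$ be the uniform density on a fixed dyadic interval $[0,2^{-k}]$ lying strictly below all coordinates of $z$ and $z'$. For large $N'$, the function

$$
\tilde c=c_C-c_C\mathbf 1_{\tilde U}+d_1(u)e(v)+e(u)d_2(v)-\Big(\int d_1\Big)e(u)e(v)
$$

is the density of a copula $\tilde C\in\mathcal C_{N'}$, and it vanishes on $U$.

The positive and negative parts of $\tilde c-c_C$ have the same marginal densities, which are bounded by $s/2$ for some $s=O(2^{-N'})$. Divide both parts by $s$ and complete their margins by a common product density. This gives $E,E'\in\mathcal C_{N'}$ with $\tilde C-C=s(E-E')$.

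By (12) and Step 2, $g_C$ is within $O(2^{-N'})$ of a constant almost everywhere on $U$. Since $U$ is a neighborhood of both Lebesgue points, $|g_C(z)-g_C(z')|=O(2^{-N'})$. Letting $N'\to\infty$ proves the claim.

*Step 4: Conclusion.* By Step 3, the gradient of $\alpha$ is a scalar multiple of the gradient of $\tau$ at each interior point of $\mathcal C_N$. The gradient of $\tau$ does not vanish at $\Pi$. Hence $\alpha=\varphi\circ\tau$ near $\Pi$ in $\mathcal C_N$, for some function $\varphi$ defined near zero.

Let $F(u,v)=\min\{u,1-u\}\min\{v,1-v\}$. Since $(\Pi+tF)^{\sigma_1}=\Pi-tF$, both $\alpha(\Pi+tF)$ and $\tau(\Pi+tF)$ are odd polynomials in $t$. In particular, $\tau(\Pi+tF)=8t\int F$. It follows that $\varphi$ is an odd polynomial that does not depend on $N$. The polynomial identity $\alpha=\varphi\circ\tau$ extends to all of $\mathcal C_N$, and then to $\mathcal C$ by density and continuity. Since $\tau((1-t)\Pi+tM)=(2t+t^2)/3$, we have $2\deg\varphi\le n$.

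Now suppose that $\tau=(\alpha+\alpha')/2$ in $\mathcal K_n$ with $n\le5$. The first assertion applies with $\vartheta=1/2$. The polynomial $\varphi$ is odd, has degree at most two and satisfies $\varphi(1)=1$. Hence $\alpha=\tau$, and $\tau$ is extreme. For $n\ge6$, the decomposition (5) shows that $\tau$ is not extreme. ∎
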